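# THE NUMBER OF MIND CHANGES NEEDED TO LEARN INTERSECTIONS OF PATTERN LANGUAGES FROM COMPLETE EXAMPLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sato and Mukouchi showed that the class $\mathcal{PL}_*$ of finite intersections of pattern languages has finite thickness. Counting patterns then gives a machine that makes at most $n^{(1+o(1))n}$ mind changes on complete examples of a target containing a string of length at most $n$. We show that, over every finite alphabet with at least two symbols, the exponent cannot be improved: every computable machine makes $n^{(1-o(1))n}$ mind changes in the worst case, whatever hypotheses it uses. In contrast, a machine with the halting problem as an oracle needs no mind change on nonempty targets.

We also determine the optimal exponent relative to an arbitrary oracle, in terms of the Kolmogorov complexity of recursively enumerable sets. Every rational number in $[0,1]$ occurs as this exponent, and it is below 1 only if the oracle solves the halting problem with logarithmic advice. For intersections of a fixed number $r\ge2$ of patterns, the optimal number of mind changes of a computable machine with unrestricted hypotheses lies between $(r-1-o(1))n\log_2 n$ and $(r+o(1))n\log_2 n$.

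**1 Introduction.** A machine that identifies a language in the limit, in the sense of Gold[11], may revise its guess finitely often. The number of revisions, or *mind changes*, is a basic measure of the difficulty of a learning problem. We study this measure for intersections of pattern languages.

Angluin[2] introduced pattern languages and proved them inferable from positive examples. Sato and Mukouchi[16] considered the class $\mathcal{PL}_*$ of intersections of finitely many pattern languages. They observed that it has *finite thickness*, that is, each string belongs to only finitely many of its members. From this they deduced that the class and its bounded unions are inferable from positive examples and refutably inferable from complete examples.

The numbers behind finite thickness are large. There are at most $n^{(1+o(1))n}$ patterns of length at most $n$, and the obvious learning algorithm may discard them one at a time. One would expect negative examples to remove most of this cost. Indeed, Lange and Zeugmann[14] observed that single pattern languages are inferable from complete examples with no mind change. Ambainis, Jain and Sharma[1] showed that, for unions of $k+1$ pattern languages, negative examples lower the ordinal mind change bound from $\omega^{k+1}$ to $\omega\cdot k$.

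Less is known about intersections. Inclusion of pattern languages is undecidable (Jiang et al.[13], Freydenberger and Reidenbach[9], Bremer and Freydenberger[7]). This implies that a computable machine for $\mathcal{PL}_*$ must sometimes change its mind once. We know of no better published lower bound for complete examples. Mind changes for general indexed classes, as a function of the index of the target, were studied by Barzdin and Freivalds[5] and by Jain and Kinber[12]. Arenas et al.[3] used a pair of pattern languages to obtain an exponential lower bound for a different task, language generation.

In this paper, we show over every finite alphabet with at least two symbols that the counting bound has the right exponent, even when negative examples are supplied. Our main tool is a family of $n^{(1-\varepsilon)n}$ patterns that share a string of length at most $n$, and whose Venn diagram inside one further pattern language follows any recursively enumerable prescription (Theorem 2). It shows at once that the thickness of $\mathcal{PL}_*$ is doubly exponential (Corollary 1).

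We then prove that saving mind changes on $\mathcal{PL}_*$ is, at the level of exponents, the same task as shortening descriptions of recursively enumerable sets (Theorem 3). This gives the lower bound $n^{(1-o(1))n}$ for computable machines and for almost every oracle (Corollary 2). It also shows how much an oracle must know in order to do better (Theorems 4 and 5). Finally, we treat intersections of a fixed number of patterns (Theorem 6). The lower bounds apply in particular to the refuting machines of [16].

**2 Preliminaries.** Throughout, $\Sigma$ is a fixed finite alphabet containing two distinct symbols $a$ and $b$. We write $[n]=\{1,\dots,n\}$ and $\sharp S$ for the cardinality of $S$. Logarithms are to base 2, and r.e. means recursively enumerable.

A *pattern* is a nonempty string of symbols of $\Sigma$ and variables. Its language $L(p)$ consists of the strings obtained by replacing each variable, uniformly, by a string in $\Sigma^+$. As in [16], for a nonempty finite set $P$ of patterns we put

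$$L(P)=\bigcup_{p\in P}L(p),\qquad L(\{P\})=\bigcap_{p\in P}L(p).$$

By $\mathcal{PL}_*$ we mean the class of nonempty languages $L(\{P\})$. Admitting the empty language would cost at most one more mind change, since it can be used as the first guess.

A *complete presentation* of $L$ lists all strings of $\Sigma^+$, each labelled according to its membership in $L$. The *standard* presentation lists them in length-lexicographic order. An *inductive inference machine* (IIM) is a deterministic machine that reads a presentation and occasionally outputs a guess. A *mind change* is a guess different from the preceding one. An IIM *infers* a class if, on every complete presentation of every member $L$, it makes at least one guess and finitely many mind changes, and its final guess denotes $L$. An *$A$-IIM* may also consult an oracle $A$. Without this prefix, an IIM is computable.

For a machine $M$ inferring a class $\mathcal L$, let $\mathrm{mc}_M(n)$ be the supremum of the number of mind changes over all complete presentations of members of $\mathcal L$ that contain a string of length at most $n$. Our lower bounds use only standard presentations. About guesses they assume only that each one denotes at most one language.

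List the patterns, up to renaming of variables, as $\pi_1,\pi_2,\dots$ in order of length. Let $\Pi_n=\{\pi_1,\dots,\pi_{B_n}\}$ consist of those of length at most $n$. Then

$$B_n\le(n+\sharp\Sigma+1)^n=n^{(1+o(1))n}.$$

For nonempty $P\subseteq\Pi_n$, define

$$E(P)=\{i\in[B_n]\mid L(\{P\})\not\subseteq L(\pi_i)\}.$$

Let $E_t(P)$ consist of those $i\in E(P)$ for which the noninclusion has a witness of length at most $t$. The following is the quantitative content of finite thickness.

**Theorem 1** *(1) A string of length at most $n$ belongs to at most $2^{B_n}$ languages of $\mathcal{PL}_*$.*

*(2) Some IIM $M$ infers $\mathcal{PL}_*$ with $\mathrm{mc}_M(n)\le B_n$.*

*(3) With the halting problem as an oracle, $\mathcal{PL}_*$ is inferable with no mind change.*

*Proof.* A pattern that generates a string of length at most $n$ belongs to $\Pi_n$. This proves (1).

From a complete presentation, a machine can find the length $n$ of a shortest string of the target $L$. Then $L=L(\{P\})$ for some $P\subseteq\Pi_n$. The set

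$$Q_t=\{\pi_i\mid i\in[B_n]\setminus E_t(P)\}$$

is computable from the examples of length at most $t$, without knowledge of $P$. The sets $Q_t$ decrease and contain $P$, and $L(\{Q_t\})=L$ as soon as $E_t(P)=E(P)$. For (2), guess $Q_1,Q_2,\dots$ in turn. For (3), use the oracle to find $t$ such that $E_t(P')=E(P')$ for all nonempty $P'\subseteq\Pi_n$, and guess $Q_t$. ∎

Note that the argument for (3) needs no oracle if we restrict it to *regular* patterns, in which no variable is repeated, because their languages are effectively regular.

**3 Patterns with prescribed intersections.** We first show that a single pattern can simulate a finite union inside a constant frame. The selecting device is adapted from Bremer and Freydenberger[7]. We arrange it so that one distinguished pattern contributes its length to the frame only once.

For a pattern $g$, let $\bar g$ be the string obtained by substituting $a$ for every variable.

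**Lemma 1** *Let $G$ be a finite set of patterns such that $L(G)$ contains every string with the factor $bbb$. Let $g$ be a pattern without the factor $b^4$. One can compute strings $u,v$ and a pattern $q$ such that*

$$uwv\in L(q)\iff w\in L(G)\cup L(g)\qquad(w\in\Sigma^+).$$

*The strings $u,v$ depend only on $G$ and $\bar g$, and $|uv|-|g|$ depends only on $G$.*

*Proof.* Replace the members of $G$ that contain $bbb$ by the four patterns $bbb$, $xbbb$, $bbby$ and $xbbby$. This preserves $L(G)$. Hence we may assume that $G=\{g_1,\dots,g_{r-1}\}$ and that no member contains $b^4$. Put $g_r=g$, and rename variables so that distinct $g_i$ share none. With new variables $y,z,s_i,x_i$, define

$$F_i=s_i^4\,a\,g_i\,a\,s_i^4,\qquad q=yz\,b^5\,y\,s_1\cdots s_r\,z\,b^5\,x_0F_1x_1F_2\cdots F_rx_r.$$

Define constant strings by

$$t'=a\bar F_1a\bar F_2\cdots a\bar F_{r-1}a,\qquad t=t'\bar F_ra,$$

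$$u=a^{r+1}\,b^5\,a^rba^r\,b^5\,t'\,b^4a,\qquad v=ab^4\,t.$$

The last assertion of the lemma is clear.

Suppose that $w\in L(g_i)$. Substitute for the variables of $g_i$ so as to obtain $w$. Put $s_i=b$, $y=a^{r+1-i}$ and $z=a^i$, and substitute $a$ for all variables of $F_j$ with $j\ne i$. Substitute $a$ also for every $x_j$ with $j\notin\{i-1,i\}$. The part of $x_0F_1\cdots F_rx_r$ before $x_{i-1}$ becomes a proper prefix of $t'$, and the part after $x_i$ becomes a proper suffix of $t$. Let $x_{i-1}$ and $x_i$ supply the remainders. The result is $uwv$.

Conversely, let $q\theta=uwv$ for a substitution $\theta$. If $w$ contains $bbb$, then $w\in L(G)$. Otherwise $b^5$ occurs exactly twice in $uwv$, so

$$(yz)\theta=a^{r+1},\qquad (ys_1\cdots s_rz)\theta=a^rba^r.$$

Thus $(s_1\cdots s_r)\theta$ has length $r$ and contains $b$, and so $s_i\theta=b$ for some $i$. It follows that $b^4a(g_i\theta)ab^4$ is a factor of $t'b^4awab^4t$. The latter string has exactly two occurrences of $b^4$. Hence $g_i\theta=w$. ∎

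Next we describe the invalid computations of a machine by a finite union of patterns. This method, including the use of a long unary block to confine variables to $a^*$, comes from the undecidability proofs of [13] and [9]. We need a version in which the output of the machine is visible in the string.

For positive integers $k_1,\dots,k_t$, write

$$\langle k_1,\dots,k_t\rangle=a^{k_1}b\,a^{k_2}b\cdots a^{k_t}b.$$

A *coded string* is a string $a^{k_0}bb\langle k_1,\dots,k_t\rangle$ with $k_0,t\ge1$. Its *entries* are $k_1,\dots,k_t$. It contains $bb$ exactly once, and it belongs to

$$U=L(x\,bb\,y\,b).$$

A *group* is a nonempty tuple of positive even integers. The *trace* of a coded string is the sequence of groups formed by its maximal runs of consecutive even entries.

**Lemma 2** *Let $\mathcal T$ be an r.e. set of finite sequences of groups, each group having length at most $D$. From $D$ and an index of $\mathcal T$, one can compute a finite set $G$ of patterns with the following properties.*

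*(1) $L(G)$ contains every string with the factor $bbb$.*

*(2) Every string of $U\setminus L(G)$ is coded, its first and last entries are odd, and its $k_0$ exceeds every entry.*

*(3) The set of traces of the strings of $U\setminus L(G)$ is $\mathcal T$.*

*Proof.* We use nondeterministic register machines (cf. Minsky[15]) with $\rho\ge D$ registers, all initially zero. A configuration is a tuple $(c_0,\dots,c_\rho)$, where $c_0$ is the number of the current instruction. For each $j\le D$ we allow an additional instruction that prints the group $(2c_1+2,\dots,2c_j+2)$. Take a machine that guesses a sequence, verifies its membership in $\mathcal T$, prints it and halts. The outputs of its halting runs are exactly the members of $\mathcal T$.

The *record* of a configuration is the sequence of odd numbers

$$2\big((\rho+1)c_j+j\big)+1\qquad(j=0,\dots,\rho).$$

The *transcript* of a halting run lists the records of its configurations, with each printed group inserted after the record of the configuration that prints it. In a transcript, records begin exactly at the numbers congruent to 1 modulo $2(\rho+1)$. By induction along the sequence, a nonempty sequence of positive integers is a transcript if and only if the following two conditions hold.

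(i) It begins with the record of the initial configuration.

(ii) Every suffix whose first number is congruent to 1 modulo $2(\rho+1)$ either equals the record of a halting configuration, or begins with the record of a configuration, the group printed there (if any), and the record of a successor configuration.

Each condition inspects only the first $\Delta=2(\rho+1)+D$ numbers of a suffix, or the whole suffix if it is shorter. The test applied to these numbers is expressible in Presburger arithmetic. Thus transcripts are characterized by finitely many Presburger-definable sets of tuples of positive integers, each of which is forbidden as a prefix, a suffix, a factor, or the whole sequence.

By Ginsburg and Spanier[10], every Presburger-definable set of tuples of nonnegative integers is effectively a finite union of *linear sets*

$$\{e+\lambda_1v^1+\dots+\lambda_sv^s\mid\lambda_1,\dots,\lambda_s\text{ nonnegative integers}\},$$

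where $e$ and the $v^i$ are nonnegative integer vectors and $v^i\neq0$. So we may assume that the forbidden sets are linear. Choose $\eta\ge1$ such that $s\le\eta$ for all of them.

In the rest of this proof, the variables $Y,Y',Z,Z_i$ may be replaced by the empty string. A pattern with such variables abbreviates the finite set of ordinary patterns obtained by deleting any subset of them. The set $G$ has three parts.

The first part consists of $YbY'bbZ$, and of $YcZ$ for each $c\in\Sigma\setminus\{a,b\}$. This ensures (1). The strings of $U$ not generated by these patterns are precisely the coded strings.

The second part consists of $Z^\eta a^jbb\,YZY'$ for $0\le j<\eta$. A coded string is generated by one of these patterns if and only if $\lfloor k_0/\eta\rfloor\le\max_{i\ge1}k_i$.

For the third part, take a forbidden linear set of $j$-tuples and put

$$\psi=Z_1\cdots Z_sZ\,bb,\qquad \varphi=\prod_{l=1}^{j}\Big(a^{e_l}Z_1^{v^1_l}\cdots Z_s^{v^s_l}\,b\Big).$$

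We include

- $\psi\varphi$, if the set is forbidden as the whole sequence;
- $\psi\varphi Y$, if it is forbidden as a prefix;
- $\psi\varphi$ and $\psi Y'b\varphi$, if it is forbidden as a suffix;
- $\psi\varphi Y$ and $\psi Y'b\varphi Y$, if it is forbidden as a factor.

Suppose that one of these patterns generates a coded string. The unique occurrence of $bb$ forces each $Z_i$ to be replaced by some $a^{\lambda_i}$. Then $\varphi$ spells out a forbidden tuple of entries in a forbidden position.

Conversely, suppose that such a tuple occurs and that $\lfloor k_0/\eta\rfloor>\max_{i\ge1}k_i$. Each of its coefficients $\lambda_i$ is at most the largest entry, since $v^i\ne0$. Hence $\sum_i\lambda_i\le k_0$, and the corresponding pattern generates the string.

Consequently $U\setminus L(G)$ consists of the coded strings whose entries form a transcript and satisfy $\lfloor k_0/\eta\rfloor>\max_{i\ge1}k_i$. The trace of such a string is the output of the run. This proves (2) and (3). ∎

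Fix $d\ge1$. For $m\ge1$, let $H_m$ be the set of $m\times d$ matrices with entries in $[m]$, so that $\sharp H_m=m^{dm}$. Given patterns $p_m$ and $q_{m,h}$ $(h\in H_m)$, we define the *type* of a string $w\in L(p_m)$ to be

$$\{h\in H_m\mid w\in L(q_{m,h})\}.$$

Strings outside $L(p_m)$ have no type.

**Theorem 2** *Let $\mathcal F$ be an r.e. set of pairs $(m,\Lambda)$ with $\Lambda\subseteq H_m$. There are a constant $c$ and patterns $p_m$, $q_{m,h}$ such that the following hold for every $m\ge1$.*

*(1) Some string of length at most $(d+33)m+c$ has type $H_m$.*

*(2) If $\emptyset\ne\Lambda\subsetneq H_m$, then a string of type $\Lambda$ exists if and only if $(m,\Lambda)\in\mathcal F$.*

*The patterns are computable from $m$, $h$, $d$ and an index of $\mathcal F$.*

*Proof.* For $\Lambda=\{h^1,\dots,h^J\}\subseteq H_m$, listed in lexicographic order, let $\tau(m,\Lambda)$ be the following sequence of groups:

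- first, the group $(6m+4)$;
- next, $(2,\,6j+2,\,8,\,2)$ for $j=1,\dots,m$;
- finally, for $\nu=1,\dots,J$ in turn, the $m$ groups $(6\nu,\,6h^\nu_{i,1}+2,\dots,6h^\nu_{i,d}+2)$ with $i=1,\dots,m$.

Let $G$ be given by Lemma 2 for $\mathcal T=\{\tau(m,\Lambda)\mid(m,\Lambda)\in\mathcal F\}$. For $h\in H_m$, define

$$g_h=yz\,bb\,\ast\;b\,a^{6m+4}\,b\,\ast\;\prod_{j=1}^m\big(baab\,x_j\,a^8\,baab\,\ast\big)\;\prod_{i=1}^m\big(b\,y^6\,b\,x_{h_{i,1}}\cdots x_{h_{i,d}}\,\ast\big),$$

where each $\ast$ stands for a new variable. Then $|g_h|=(d+33)m+12$. The pattern $g_h$ has no factor $b^4$, and $\bar g_h$ is the same for all $h\in H_m$.

*Claim.* Let $w\in U\setminus L(G)$ have trace $\tau(m',\Lambda)$, and let $h\in H_m$. Then $w\in L(g_h)$ if and only if $m'=m$ and $h\in\Lambda$.

Suppose that $g_h\theta=w$. Since $bb$ occurs only once, $y\theta=a^\nu$ for some $\nu\ge1$. The only entry of $w$ congruent to 4 modulo 6 is $6m'+4$, so $m'=m$.

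Exactly $2m$ entries are therefore equal to 2. Hence the $2m$ displayed occurrences of $baab$ in $g_h$ match the occurrences of $baab$ in $w$, in order. This forces $x_j\theta=a^{6j+2}b$ for every $j$.

The $i$-th factor of the last product, without its $\ast$, is thus mapped to

$$b\,\langle 6\nu,\,6h_{i,1}+2,\dots,6h_{i,d}+2\rangle.$$

In particular $6\nu$ is an entry. So $\nu\le J$, and this entry occurs exactly $m$ times. The $i$-th factor must use its $i$-th occurrence. Comparing the next $d$ entries for each $i$, we obtain $h=h^\nu$.

Conversely, let $m'=m$ and $h=h^\nu$. Put $y=a^\nu$, $z=a^{k_0-\nu}$ and $x_j=a^{6j+2}b$. The value of $z$ is nonempty because $k_0>6\nu$. The parts of $g_h$ between consecutive $\ast$'s become the strings $b\langle\gamma\rangle$, where $\gamma$ runs over the first $m+1$ groups of the trace and the $m$ groups beginning with $6\nu$. These strings occur in $w$ in that order. There are odd entries before, between and after the groups, so the gaps left for the $\ast$'s are nonempty. This proves the claim.

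Apply Lemma 1 to $G$ and $g_h$. We obtain a pattern $q_{m,h}$, and strings $u_m,v_m$ independent of $h$. Put

$$p_m=u_m\,x\,bb\,y\,b\,v_m,\qquad\text{so that}\quad L(p_m)=u_mUv_m.$$

Let $w\in U$. If $w\in L(G)$, then $u_mwv_m$ has type $H_m$. Otherwise $w$ has a trace $\tau(m',\Lambda)$ with $(m',\Lambda)\in\mathcal F$. By the claim, the type of $u_mwv_m$ is then $\Lambda$ if $m'=m$, and $\emptyset$ if $m'\neq m$. Every trace in $\mathcal T$ occurs, so (2) follows. For (1), take $w=ab^4$. ∎

For $S\subseteq H_m$, we write

$$L_m(S)=L(p_m)\cap\bigcap_{h\in S}L(q_{m,h}).$$

This is the set of strings whose type includes $S$, and it belongs to $\mathcal{PL}_*$. Put $m_n=\lfloor(n-c)/(d+33)\rfloor$. For each $m\le m_n$, the languages $L_m(S)$ have a common string of length at most $n$. Moreover,

$$\log\sharp H_{m_n}=\Big(\frac d{d+33}+o(1)\Big)\,n\log n.\tag{$\dagger$}$$

**Corollary 1** *For every $\varepsilon>0$ and all sufficiently large $n$, some string of length at most $n$ belongs to at least $2^{n^{(1-\varepsilon)n}}$ languages of $\mathcal{PL}_*$.*

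*Proof.* Let $\mathcal F$ consist of all pairs. If $S,S'\subseteq H_m$ are nonempty and $S'\not\subseteq S$, then a string of type $S$ lies in $L_m(S)\setminus L_m(S')$. Thus the languages $L_m(S)$ with $S\neq\emptyset$ are distinct. Choose $d$ with $d/(d+33)>1-\varepsilon$ and apply $(\dagger)$. ∎

Note that Corollary 1 alone gives no lower bound on mind changes, as Theorem 1(3) shows. For that purpose we must use sets $\mathcal F$ that are not recursive.

**4 Mind changes and descriptions of r.e. sets.** For an oracle $A$, define the *mind change exponent*

$$\mu(A)=\inf_M\ \limsup_{n\to\infty}\frac{\log(\mathrm{mc}_M(n)+1)}{n\log n},$$

where $M$ ranges over the $A$-IIMs that infer $\mathcal{PL}_*$. By Theorem 1, $0\le\mu(A)\le1$.

We write $C^A(x\mid y)$ for the plain Kolmogorov complexity of a finite object $x$ given $y$, relative to $A$. For each $y$ and $k$, fewer than $2^{k+1}$ objects satisfy $C^A(x\mid y)\le k$, and they can be enumerated using $A$.

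We fix a numbering of r.e. sets that allows padding. For a binary string $\alpha=0^j10^e1z$, let $W_\alpha$ be the set of those $i\in[\,|\alpha|\,]$ for which the $e$-th Turing machine halts on $(z,i)$. For other $\alpha$, let $W_\alpha=\emptyset$. This numbering has the following property.

(P) For every r.e. relation $R$ there is a constant $c_R$ such that, from $z$ and $N\ge|z|+c_R$, one can compute $\alpha$ of length $N$ with $W_\alpha=\{i\in[N]\mid R(z,i)\}$.

Define

$$\kappa^A(N)=\max_{|\alpha|=N}C^A(W_\alpha\mid\alpha).$$

As Barzdin[4] observed, such a set can be recovered from its cardinality. Hence $\kappa^A(N)\le\log N+O(1)$. An oracle lowers the mind change exponent exactly to the extent that it improves this bound.

**Theorem 3** *Let $A$ be any oracle.*

*(1) Let an $A$-IIM $M$ infer $\mathcal{PL}_*$, and let $0<\varepsilon<1$. There is a constant $c_1$ such that, for all sufficiently large $n$ and all $1\le N\le n^{(1-\varepsilon)n}$,*

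$$\kappa^A(N)\le\log(\mathrm{mc}_M(n)+1)+c_1.$$

*(2) There is a constant $c_2$ with the following property. If $f$ is a nondecreasing computable integer-valued function with $\kappa^A\le f$, then some $A$-IIM $M$, whose guesses are finite sets of patterns, infers $\mathcal{PL}_*$ with*

$$\mathrm{mc}_M(n)<2^{f(B_n+c_2)+1}.$$

*(3) Consequently,*

$$\mu(A)=\limsup_{N\to\infty}\frac{\kappa^A(N)}{\log N}.$$

*Proof.* (1) Choose $d$ with $d/(d+33)>1-\varepsilon$. Let $m(N)$ be the least $m$ with $m^{dm}\ge4N$. For $i\ge1$ and $e\in\{0,1,2,3\}$, we write $(i,e)$ for the $(4i-3+e)$-th element of $H_m$, when it exists. For a binary string $\alpha=\alpha_1\cdots\alpha_N$ and $i\in[N]$, define subsets of $H_{m(N)}$ by

$$S_\alpha=\{(j,\alpha_j)\mid j\in[N]\}\cup\{(N,2)\},$$

$$\Lambda_{\alpha,i}=S_\alpha\cup\{(j,3)\mid j\in[N],\ j\ne i\}.$$

Within each $H_m$, the sets $\Lambda_{\alpha,i}$ are distinct, nonempty and proper, and $S_\alpha\subseteq\Lambda_{\alpha',i}$ holds only if $\alpha'=\alpha$. Apply Theorem 2 to

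$$\mathcal F=\{(m(|\alpha|),\Lambda_{\alpha,i})\mid i\in W_\alpha\}.$$

By $(\dagger)$, for all sufficiently large $n$ we have $m(N)\le m_n$ whenever $N\le n^{(1-\varepsilon)n}$. Fix such $n$ and $N$, and a string $\alpha$ of length $N$. For $I\subseteq[N]$, put

$$L_I=L_{m(N)}\big(S_\alpha\cup\{(j,3)\mid j\in I\}\big).$$

Strings of type $H_{m(N)}$ belong to every $L_I$. A string of type $\Lambda_{\alpha,i}$ belongs to $L_I$ if and only if $i\notin I$. All other strings belong to no $L_I$. Hence $L_I$ and $L_{I\triangle\{i\}}$ differ exactly on the strings of type $\Lambda_{\alpha,i}$, and such strings exist if and only if $i\in W_\alpha$.

Let $k$ be the largest number of mind changes that $M$ makes on the standard presentation of any $L_I$. Then $k\le\mathrm{mc}_M(n)$. We show how to compute $W_\alpha$ from $\alpha$ and $k$, using $A$.

Run $M$ in parallel on the standard presentations of all the $L_I$. Stop when one run, say that on $L_I$, has produced a guess and made $k$ mind changes. Let $\sigma$ be the finite sequence of examples read in this run.

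If $L_{I'}$ agrees with $\sigma$, then the run on $L_{I'}$ is identical up to this moment. By the choice of $k$, neither run changes its mind again. Both final guesses are correct, so $L_{I'}=L_I$.

For $i\in W_\alpha$, the language $L_{I\triangle\{i\}}$ must therefore disagree with $\sigma$. So $\sigma$ contains a string of type $\Lambda_{\alpha,i}$. For $i\notin W_\alpha$, no such string exists. Thus

$$W_\alpha=\{i\in[N]\mid\text{some string in }\sigma\text{ has type }\Lambda_{\alpha,i}\}.$$

Types are computable, and the procedure is the same for all $\alpha$. Hence $C^A(W_\alpha\mid\alpha)\le\log(k+1)+O(1)$.

(2) Represent $P\subseteq\Pi_n$ by its characteristic string of length $B_n$. The relation $i\in E(P)$ is r.e. By (P), there is a constant $c_2$ such that we can compute strings $\alpha(P)$ of length $N=B_n+c_2$ with $W_{\alpha(P)}=E(P)$.

The machine first finds the length $n$ of a shortest string of the target. Call $t$ *certified* if

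$$C^A\big(E_t(P)\mid\alpha(P)\big)\le f(N)\quad\text{for all nonempty }P\subseteq\Pi_n.$$

The certified numbers can be enumerated using $A$. All sufficiently large $t$ are certified, since eventually $E_t(P)=W_{\alpha(P)}$ for all $P$. Whenever the machine finds a certified $t$ larger than those found before, it waits for all examples of length at most $t$. It then guesses the set $Q_t$ from the proof of Theorem 1. These guesses converge to a correct one.

Let the target be $L(\{P\})$ with $P\subseteq\Pi_n$. The guess $Q_t$ is determined by $E_t(P)$, which takes fewer than $2^{f(N)+1}$ values for certified $t$. The guesses decrease, so an abandoned guess is never repeated. Since the resulting bound is nondecreasing in $n$, this proves (2).

(3) Denote the right-hand side by $\beta$. For large $N$, apply (1) with the least $n$ such that $n^{(1-\varepsilon)n}\ge N$. Then $\log N=(1-\varepsilon+o(1))n\log n$, and we obtain $(1-\varepsilon)\beta\le\mu(A)$.

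For rational $s>\beta$, apply (2) with $f(N)=\lceil s\log N\rceil+c$, where $c$ is a sufficiently large integer. This gives $\mu(A)\le s$. ∎

To evaluate the exponent, we use Chaitin's halting probability $\Omega$, identified with its binary expansion. We write $X{\upharpoonright}\ell$ for the first $\ell$ bits of a sequence $X$. The following facts are standard (see Downey and Hirschfeldt[8]). Here random means Martin-Löf random.

- $\Omega$ is random, and hence irrational. The set of rationals below $\Omega$ is r.e.
- From $\Omega{\upharpoonright}\ell$ one can decide which self-delimiting programs of length at most $\ell$ halt.
- If $X$ is random relative to $A$, then $C^A(X{\upharpoonright}\ell)\ge\ell-O(\log\ell)$.
- By van Lambalgen's theorem, $\Omega$ is random relative to almost every oracle. By the same theorem, its subsequence at an infinite and coinfinite recursive set of positions is random relative to the complementary subsequence.

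**Corollary 2** *Every IIM $M$ that infers $\mathcal{PL}_*$ satisfies*

$$\mathrm{mc}_M(n)\ge n^{(1-o(1))n}.$$

*The same holds for $A$-IIMs whenever $\Omega$ is random relative to $A$, and thus for almost every $A$.*

*Proof.* By (P), from each sufficiently large $\ell$ we can compute $\alpha$ of length $2^\ell$ with

$$W_\alpha=\{i\in[2^\ell]\mid i2^{-\ell}<\Omega\}.$$

The cardinality of this set determines $\Omega{\upharpoonright}\ell$. Hence $\kappa^A(2^\ell)\ge\ell-O(\log\ell)$. Apply Theorem 3(1) with $N=2^\ell$, where $\ell=\lfloor(1-\varepsilon)n\log n\rfloor$ and $\varepsilon>0$ is arbitrarily small. ∎

The next theorem says that an oracle which improves the exponent at all decides the halting problem for all $2^\ell$ programs of length $\ell$ from $O(\log\ell)$ bits of advice. Its chain argument is in the spirit of the nonspeedup theorem of Beigel et al.[6]. Let $K_\ell$ be the set of halting programs in $\{0,1\}^\ell$.

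**Theorem 4** *If $\mu(A)<s<1$ and $s$ is rational, then*

$$C^A(K_\ell\mid\ell)\le\frac{s}{1-s}\log\ell+O(1).$$

*Proof.* Choose a rational $s'$ with $\mu(A)<s'<s$. By Theorem 3, $\kappa^A\le f$ for a function $f(N)=\lceil s'\log N\rceil+c$. Put $r=\lceil\ell^{s/(1-s)}\rceil$.

By (P), for each list $\mathbf z=(z_1,\dots,z_r)$ of strings in $\{0,1\}^\ell$ we can compute a string $\alpha(\mathbf z)$ with

$$W_{\alpha(\mathbf z)}=\{i\in[r]\mid z_i\in K_\ell\}.$$

These strings can be given a common length $N=(r+1)\ell+O(1)$. Since $N=O(\ell^{1/(1-s)})$ and $s'<s$, we have $2^{f(N)+1}\le r$ for all large $\ell$. Fix such an $\ell$.

Let $K_{\ell,t}$ consist of the members of $K_\ell$ that halt within $t$ steps. Call $K_{\ell,t}$ a *candidate* if

$$C^A\big(\{i\in[r]\mid z_i\in K_{\ell,t}\}\ \big|\ \alpha(\mathbf z)\big)\le f(N)\quad\text{for every list }\mathbf z.$$

The candidates can be enumerated from $\ell$ using $A$, and $K_\ell$ is one of them.

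Suppose that there are $r+1$ candidates. They form a chain $D_0\subsetneq\dots\subsetneq D_r$. Choose $z_i\in D_i\setminus D_{i-1}$ for $i\in[r]$. Then the $r+1$ sets $\emptyset,[1],\dots,[r]$ all have complexity at most $f(N)$ given $\alpha(\mathbf z)$. This contradicts $2^{f(N)+1}\le r$.

So there are at most $r$ candidates, and $K_\ell$ is described by its position in their enumeration. ∎

Theorem 1(3) and Corollary 2 give oracles with exponents 0 and 1. Intermediate exponents also occur.

**Theorem 5** *For every rational $s$ with $0<s<1$, there is an oracle $A$ with $\mu(A)=s$.*

*Proof.* Let $Z$ be the recursive set with $\sharp(Z\cap[N])=\lfloor s\log N\rfloor$ for all $N\ge1$. Obtain $A$ from $\Omega$ by replacing the bits at the positions in $Z$ by 0. The sequence $X$ of the replaced bits is random relative to $A$.

For $|\alpha|=N$ and $i\le N$, the statement $i\in W_\alpha$ is effectively equivalent to the halting of a self-delimiting program of length $N+O(\log N)$. For large $N$, therefore, $W_\alpha$ is computable from $\alpha$ and $\Omega{\upharpoonright}2N$. The oracle lacks only $\lfloor s\log 2N\rfloor$ of these bits. Thus $\kappa^A(N)\le s\log N+O(1)$.

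Conversely, let $N=2^\ell$ be large and put $k=\lfloor s(\ell-1)\rfloor$. Let $y_1,\dots,y_{2^k}$ be the strings obtained from $A{\upharpoonright}(N/2)$ by filling the positions in $Z$ in all possible ways, listed in lexicographic order. By (P), from $\ell$ and $A$ we can compute $\alpha$ of length $N$ with

$$W_\alpha=\{i\in[2^k]\mid 0.y_i<\Omega\}.$$

The largest $y_i$ with $i\in W_\alpha$ is $\Omega{\upharpoonright}(N/2)$, which determines $X{\upharpoonright}k$. Hence $\kappa^A(2^\ell)\ge s\ell-O(\log\ell)$. Theorem 3(3) now gives $\mu(A)=s$. ∎

**5 Bounded intersections of pattern languages.** The targets used in Section 4 are intersections of very many patterns. We now consider the class $\mathcal{PL}_r$ of nonempty intersections of at most $r$ pattern languages. Recall that $\mathcal{PL}_1$ needs no mind change.

The upper bound below is the halving method of Barzdin and Freivalds[5]. The lower bound is the usual splitting adversary, which Theorem 2 and Kleene's recursion theorem allow us to carry out with patterns.

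**Theorem 6** *Let $r\ge2$ be fixed. Every IIM $M$ that infers $\mathcal{PL}_r$ satisfies*

$$\mathrm{mc}_M(n)\ge(r-1-o(1))\,n\log n.$$

*Some IIM $M$, whose guesses are majority votes of intersections, infers $\mathcal{PL}_r$ with $\mathrm{mc}_M(n)\le(r+o(1))\,n\log n$.*

*Proof.* For the upper bound, the machine finds the length $n$ of a shortest string of the target. It then guesses the majority vote of those tuples in $\Pi_n^r$ whose intersections agree with the examples read so far. It recomputes the guess only when an example contradicts it. Each contradiction eliminates at least half of the voting tuples, and a tuple for the target is never eliminated. So there are at most $r\log B_n$ mind changes. The final guess is never contradicted and is therefore correct.

For the lower bound, fix $d$ and consider those $m$ with $m^{dm}\ge2(r-1)$. Put

$$\ell=\Big\lfloor\log\frac{m^{dm}}{r-1}\Big\rfloor,\qquad T=(r-1)\ell,$$

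and identify $[r-1]\times\{0,1\}^\ell$ effectively with a subset of $H_m$. For $i=(j-1)\ell+l$ with $j\in[r-1]$ and $l\in[\ell]$, let

$$\Lambda_i=H_m\setminus\{(j,y)\mid\text{the }l\text{-th bit of }y\text{ is }1\}.$$

These $T$ sets are distinct, nonempty and proper.

We shall enumerate a set $\mathcal F$ consisting only of pairs $(m,\Lambda_i)$. By the recursion theorem, the enumeration may use its own index, and hence the patterns that Theorem 2 assigns to $\mathcal F$. Cut each $\xi\in\{0,1\}^T$ into blocks $\xi^1,\dots,\xi^{r-1}$ of length $\ell$, and put

$$L_\xi=L_m\big(\{(j,\xi^j)\mid j\in[r-1]\}\big)\in\mathcal{PL}_r.$$

The only types that can occur are $\emptyset$, $H_m$ and the $\Lambda_i$. Hence changing the $i$-th bit of $\xi$ changes $L_\xi$ exactly on the strings of type $\Lambda_i$.

We carry out the following procedure for all $m$ in parallel. Start with $\xi=0^T$, and run $M$ on the standard presentation of $L_\xi$ until it produces a guess. Then perform these steps for $i=1,\dots,T$.

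1. If a string read so far in the current run has type $\Lambda_i$, abandon the procedure for this $m$.
2. Otherwise enumerate $(m,\Lambda_i)$ into $\mathcal F$, and let $\xi'$ be $\xi$ with its $i$-th bit changed. Both $L_\xi$ and $L_{\xi'}$ agree with the examples read so far.
3. Continue the current run on the standard presentations of $L_\xi$ and $L_{\xi'}$ in parallel, until one continuation changes its mind. Make this continuation the current run, and let $\xi$ denote the string of its target.

The first guess exists because $L_\xi\in\mathcal{PL}_r$. The procedure is never abandoned in step 1, since then a string of type $\Lambda_i$ would exist although $(m,\Lambda_i)\notin\mathcal F$. Step 3 always ends, since $(m,\Lambda_i)\in\mathcal F$ implies $L_\xi\ne L_{\xi'}$, and the current guess cannot be correct for both languages.

Thus $M$ makes at least $T$ mind changes on the final $L_\xi$. For $m=m_n$, formula $(\dagger)$ gives

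$$\mathrm{mc}_M(n)\ge\Big(\frac{(r-1)d}{d+33}-o(1)\Big)n\log n.$$

Since $d$ is arbitrary, the lower bound follows. ∎

Note that Theorem 6 determines the order $n\log n$ for every fixed $r\ge2$. It leaves the leading constant open between $r-1$ and $r$.
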